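# The Price of Bandit Feedback in Restless Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restless linear bandit problem is studied with respect to the optimal switching policy. Actions lie in the unit ball of $\mathbb R^d$, and the player sees only the inner product of the action with a hidden stationary parameter $\theta_t$. It is shown that this one number per round is asymptotically worth as much as $\theta_t$ itself for every ergodic process of finite Kolmogorov–Sinai entropy, and more generally of zero information dimension rate. A single policy, which needs no mixing and no knowledge of the process, almost surely attains the optimal average pay-off of a player who knows the law and sees all past parameters. This can fail at arbitrarily small positive information dimension rates. The action sets on which the two optimal values agree for all finite-entropy processes are characterized. Finally, the minimax regret is determined when $\theta_t$ is a Lipschitz autoregression on an unknown set of box dimension $s$. Up to logarithmic factors, it equals the full-information rate $n^{(s+1)/(s+2)}$ for $s\le(\sqrt{57}-5)/4$, it equals $n^{(5s-2)/(3s)}$ from there to $s=1$, and it is linear for $s\ge1$. The lower bounds hold for finite-state Markov chains with $\varphi_2=0$.

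## 1. Introduction

In recommendation, routing and pricing, the environment keeps changing whatever the learner does, and its recent past helps to predict its near future. Khaleghi [K24] models this as a *restless linear bandit*. At time $t$ the player chooses $X_t$ in the unit ball of $\mathbb R^d$ and receives $Y_t=\langle\theta_t,X_t\rangle$, where $(\theta_t)$ is a hidden stationary process. The natural benchmark is the value $\nu_n$ of the best policy that knows the law of the process. Such a policy must weigh what an action earns against what it reveals, and related finite-armed problems are computationally hard [PT99].

For this reason [K24], following [GK19], competes with the best fixed action instead. That relaxation loses at most $2n\varphi_1$ when $\|\theta_t\|\le1$, and it is learned with regret $\mathcal O(\sqrt{dn\,\mathrm{polylog}\,n})$ under a known exponential $\varphi$-mixing rate. The paper asks whether knowledge of the rate can be avoided, and it asks for a regret lower bound with respect to $\nu_n$. Guarantees against dynamic benchmarks exist for special models, such as independent finite-state Markov arms [ORAM14]. For general processes with a known law, [MR23] and [LKV22] bound the regret per round, against better-informed benchmarks, in terms of an entropy rate or a predictive information. These bounds are linear in $n$ when the relevant rate is positive.

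In this paper we show that on the ball the conflict between earning and observing often disappears. Consider $\theta_t=(b_{t-1},b_t)/2$, where the $b_t$ are iid uniform signs. Every fixed action earns zero. A player restricted to $\pm e_1,\pm e_2$ must spend one round reading a sign in order to use it in the next, and earns $1/4$ per round. On the ball, the action $(\sqrt{1-\varepsilon^2}\,b_{t-1},\varepsilon)$ earns almost $1/2$ and also reveals $b_t$. The question is how far this extends when the law and its support are unknown, and when $\theta_t$ has a density on $\mathbb R^d$, so that no single projection determines it.

Theorem 1 shows that it extends to every ergodic process of finite entropy. For these processes
$$\lim_{n\to\infty}\nu_n/n=\mathbb E\,\big\|\mathbb E(\theta_0\mid\theta_{-1},\theta_{-2},\dots)\big\|,$$
and one universal policy attains this value almost surely. Proposition 2 shows that the threshold in the theorem cannot be raised. Theorem 2 gives upper and lower bounds on the regret with respect to $\nu_n$ that match up to logarithms. They exhibit three regimes, in which bandit feedback leaves the full-information rate unchanged, worsens it polynomially, or makes uniform learning impossible. Theorem 3 identifies the action sets on which the phenomenon occurs. No finite set with more than one action is among them.

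The geometry goes back to Marstrand's projection theorem [M54]. For a given measure of dimension below one, almost every projection onto a line is almost surely injective [ABD+19, BGS20]. Information dimension [GeK19] also governs compressed sensing of mixing processes [JP17, GS25]. There, each measurement combines a long block of time-steps and decoding takes place afterwards. Here each measurement concerns one time-step, must be decoded at once, and must stay close to the profitable action. We use Ryabko's universal measure [R88], the self-confident tuning of [ACG02], and the weight doubling of online set cover [AAA+09]. The full-information side follows [A94, GLM99].

## 2. Preliminaries and Problem Formulation

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $B$ be the closed unit ball of $\mathbb R^d$. We write $\log$ for the logarithm in base 2. The parameters $\boldsymbol\theta=(\theta_t)$ form a stationary $B$-valued process, which we extend to $t\in\mathbb Z$. Its coefficient $\varphi_m$ is the supremum of $|P(V\mid U)-P(V)|$ over $U\in\sigma(\theta_t:t\le0)$ with $P(U)>0$ and $V\in\sigma(\theta_t:t\ge m)$.

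The action set is $\mathcal A=B$, except in Theorem 3. A *policy* $\boldsymbol\pi$ chooses $X_t\in\mathcal A$ as a function of $Y_1,\dots,Y_{t-1}$ and of a random seed independent of $\boldsymbol\theta$. Define
$$\nu_n:=\sup_{\boldsymbol\pi}\sum_{t=1}^n\mathbb EY_t,\qquad \mathcal R_{\boldsymbol\pi}(n):=\nu_n-\sum_{t=1}^n\mathbb EY_t .$$
Conditioning on the seed shows that randomization does not change $\nu_n$, so this is the optimal value defined in [K24].

Let $m_t:=\mathbb E(\theta_t\mid\theta_1,\dots,\theta_{t-1})$, and let
$$V_L:=\mathbb E\|\mathbb E(\theta_0\mid\theta_{-1},\dots,\theta_{-L})\|,\qquad L\in\mathbb N\cup\{\infty\}.$$
By martingale convergence, $V_L\uparrow V_\infty$. Since $\mathbb EY_t=\mathbb E\langle m_t,X_t\rangle$,
$$\nu_n\le\bar\nu_n:=\sum_{t=1}^n\mathbb E\|m_t\|\le nV_\infty. \tag{1}$$
The quantity $\bar\nu_n$ is the optimal value when $\theta_t$ is revealed after each round.

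For $j\ge1$ put $\delta_j:=2^{-j}$. Fix a $\delta_j$-net $G_j\subset B$ of $B$ with $|G_j|\le(3\cdot2^j)^d$, and let $[v]_j$ be a point of $G_j$ nearest to $v$. All ties in this paper are broken by a fixed rule. Let $h_j$ be the entropy rate, in bits, of the process $([\theta_t]_j)$. The lower *information dimension rate* [GeK19] is
$$\mathfrak d:=\liminf_{j\to\infty}h_j/j .$$
Each $h_j$ is at most the Kolmogorov–Sinai entropy of $\boldsymbol\theta$, so finite entropy implies $\mathfrak d=0$. This covers every stationary measurable function of a finite-alphabet process, and every observable of a measure-preserving smooth map of a compact manifold. One example is $\theta_t=\theta_{t-1}/2+\zeta_t$ with $\zeta_t$ iid uniform on $\{\pm1/(2\sqrt d)\}^d$. Here $\theta_t$ is uniform on a $d$-dimensional cube.

Our algorithms do not need exact pay-offs. They are given a non-decreasing sequence of positive integers $j_t$, and they observe $\widetilde Y_t$ with $|\widetilde Y_t-Y_t|\le\delta_{j_t}$. The error may be any function of $(\theta_i,X_i)_{1\le i\le t}$ and of independent noise. The benchmark $\nu_n$ always refers to exact observations. Define the *slab*
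$$S_t^j:=\{u\in G_j:|\langle u,X_t\rangle-\widetilde Y_t|\le3\delta_j\}\quad\text{for }j\le j_t,$$
and set $S_t^j:=G_j$ for $j>j_t$. For $j\le j_t$ and $u\in G_j$,
$$\|u-\theta_t\|\le2\delta_j\ \Longrightarrow\ u\in S_t^j\ \Longrightarrow\ |\langle u-\theta_t,X_t\rangle|\le4\delta_j. \tag{2}$$
Both algorithms compute an estimate $\widehat\theta_t\in B$ after round $t$. We write $\Delta_t:=\|\widehat\theta_t-\theta_t\|$, and set $\widehat\theta_t:=0$ for $t\le0$.

We use the standard bound for exponential weights [CL06, Chapter 2]. Suppose that countably many experts $g$, with prior $\mu$, recommend $\widehat g_t\in B$. Let $a_t$ be the average of the recommendations with weights proportional to $\mu(g)\exp(\lambda\sum_{i<t}\langle\widehat\theta_i,\widehat g_i\rangle)$. Then, for every sequence $\widehat\theta_t\in B$ and every $g$,
$$\sum_{t=1}^n\langle\widehat\theta_t,\widehat g_t-a_t\rangle\le\frac{\ln(1/\mu(g))}{\lambda}+\frac{\lambda n}2. \tag{3}$$

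## 3. Main Results

For a unit vector $x$ and $\varepsilon\in(0,1/2]$, let
$$X:=\sqrt{1-\varepsilon^2}\,x+\varepsilon\xi, \tag{4}$$
where $\xi$ is uniform on the unit ball of $x^\perp$. Then $X\in B$ and $\mathbb EX=\sqrt{1-\varepsilon^2}\,x$. We associate with $X$ the norm
$$\|v\|_{x,\varepsilon}:=\sqrt{1-\varepsilon^2}\,|\langle v,x\rangle|+\varepsilon\|v-\langle v,x\rangle x\|.$$

**Lemma 1.** *There is a constant $K=K(d)\ge3$ such that, for all $v\in\mathbb R^d$ and $\rho\ge0$,*
$$\max\{\varepsilon\|v\|,|\langle v,X\rangle|\}\le\|v\|_{x,\varepsilon}\le\|v\|,\qquad \|v\|_{x,\varepsilon}\,P(|\langle v,X\rangle|\le\rho)\le K\rho .$$

*Proof.* The first claim follows from the triangle and Cauchy–Schwarz inequalities. For the second, let $v\neq0$ and denote the two terms of $\|v\|_{x,\varepsilon}$ by $a$ and $b$. If $a\ge2b$, then $|\langle v,X\rangle|\ge a-b\ge(a+b)/3$, so the probability vanishes unless $a+b\le3\rho$. Otherwise $b>(a+b)/3$, and $\langle v,X\rangle$ has a density bounded by $c_d/b$, where $c_d$ bounds the density of one coordinate of $\xi$. Take $K=\max\{3,6c_d\}$. ∎

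To *play $a_t\in B$ with perturbation $\varepsilon_t$* means the following. Draw $x_t=\pm a_t/\|a_t\|$ with probabilities $(1\pm\|a_t\|)/2$, using $\pm e_1$ if $a_t=0$. Then draw $X_t$ from (4) with $x=x_t$ and $\varepsilon=\varepsilon_t$. This gives
$$\mathbb E(Y_t\mid\boldsymbol\theta,\text{ earlier rounds})=\sqrt{1-\varepsilon_t^2}\,\langle\theta_t,a_t\rangle\ge\langle\theta_t,a_t\rangle-\varepsilon_t^2. \tag{5}$$
Let $\mathcal H_t$ be generated by $\boldsymbol\theta$, the earlier rounds and $x_t$. Lemma 1 applies conditionally on $\mathcal H_t$.

We begin with the elementary case of a known law with finite support.

**Proposition 1.** *If $\theta_t$ takes values in a finite set, then $\nu_n=\bar\nu_n$.*

*Proof.* By Lemma 1 with $\rho=0$, the map $v\mapsto\langle v,X\rangle$ is almost surely injective on that set. A player who knows the law can therefore recover every $\theta_t$ while playing the direction of $m_t$ with perturbation $\varepsilon$. This earns $\sqrt{1-\varepsilon^2}\,\bar\nu_n$. Let $\varepsilon\to0$. ∎

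In general a slab does not locate $\theta_t$, and it has to be combined with a prediction made from the earlier slabs. Let $Q_j$ be a mixture, with positive weights, of all finite-order Markov measures on $G_j^{\mathbb N}$ with uniform initial law and positive rational transition probabilities. Write $U_1,U_2,\dots$ for the coordinates of $G_j^{\mathbb N}$, and define
$$p_t^j(u):=Q_j\big(U_t=u\mid U_i\in S_i^j\text{ for all }i<t\big).$$
Let $\mathcal G$ be the countable family of maps $g:B^L\to B$, $L\ge1$, obtained by composing a polynomial map with rational coefficients and the projection onto $B$. Fix a positive prior on $\mathcal G$. The expert $g$ recommends $\widehat g_t:=g(\widehat\theta_{t-L},\dots,\widehat\theta_{t-1})$.

> **Algorithm 1: LinDecode (infinite horizon).** For $t=1,2,\dots$:
>
> 1. Compute $a_t$ by exponential weights over $\mathcal G$, restarted at each time $2^k$ with $\lambda=2^{-k/2}$.
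> 2. Play $a_t$ with perturbation $\varepsilon_t:=\frac12\sqrt{(1+\sum_{i<t}c_i)/t}$.
> 3. Choose $j\le j_t$ to minimize $j^2\delta_j/p_t^j(S_t^j)$. Let $c_t$ be the smaller of this minimum and $1$.
> 4. For this $j$, let $\widehat\theta_t$ be the mean of $p_t^j(\,\cdot\mid S_t^j)$.

With exact observations one may take $j_t=t$. The algorithm then has no input other than $d$.

**Theorem 1.** *Let $\boldsymbol\theta$ be stationary and ergodic.*

*(i) Every policy satisfies $\limsup_n\frac1n\sum_{t\le n}Y_t\le V_\infty$ almost surely. For every finite $L$,*
$$\liminf_{n\to\infty}\nu_n/n\ge V_L-2L\mathfrak d .$$

*(ii) Suppose that $\mathfrak d=0$. If $j_t\to\infty$, however slowly, then Algorithm 1 satisfies*
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^nY_t=\lim_{n\to\infty}\frac{\nu_n}n=V_\infty\quad\text{almost surely},$$
*and $\mathcal R_{\boldsymbol\pi}(n)=o(n)$. Moreover, for every $\eta>0$ there is a finite $j$, depending on $\eta$ and the law, such that $\liminf_n\frac1n\sum_{t\le n}Y_t\ge V_\infty-\eta$ almost surely whenever $j_t\ge j$ eventually.*

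*Proof.* Statements about limits and densities of sets of rounds are meant almost surely. The first two steps do not depend on how $a_t$ and $\varepsilon_t\le1/2$ are chosen from the past.

*Step 1: the observed slab is rarely unlikely.* Apply the ergodic theorem to the log-likelihood of each component of $Q_j$. The resulting cross-entropies have infimum $h_j$, so
$$\limsup_n-\tfrac1n\log Q_j([\theta_1]_j,\dots,[\theta_n]_j)\le h_j .$$
By (2) we have $[\theta_t]_j\in S_t^j$, and therefore
$$\prod_{t\le n}p_t^j(S_t^j)=Q_j(S_1^j\times\dots\times S_n^j)\ge Q_j([\theta_1]_j,\dots,[\theta_n]_j).$$
Every factor is at most one. Hence, for any actions in $B$ and any $\tau\in(0,1)$,
$$\{t:p_t^j(S_t^j)<\tau\}\ \text{ has upper density at most }\ h_j/\log(1/\tau). \tag{6}$$
Let $j\ge10$, take $\tau=j^3\delta_j$, and put $\gamma_j:=h_j/(j-3\log j)$. Note that $\liminf_j\gamma_j=\mathfrak d$. If $j_t\ge j$ eventually, then
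$$\{t:c_t>1/j\}\ \text{ has upper density at most }\ \gamma_j. \tag{7}$$

*Step 2: a likely slab locates the parameter.* Define
$$Z_t:=1+\sum_{j\le j_t}\frac{\varepsilon_t}{j^2\delta_j}\sum_{u\in G_j}p_t^j(u)\,\|u-\theta_t\|\,\mathbb I\{|\langle u-\theta_t,X_t\rangle|\le4\delta_j\}.$$
We claim that
$$\Delta_t\le c_tZ_t/\varepsilon_t. \tag{8}$$
If $c_t=1$, this holds because $\Delta_t\le2\le1/\varepsilon_t$. Otherwise it follows from (2) and from the bound $\Delta_t\le\sum_{u\in S_t^j}p_t^j(u)\|u-\theta_t\|/p_t^j(S_t^j)$ at the selected scale $j$.

Since $p_t^j$ is $\mathcal H_t$-measurable, Lemma 1 gives $\mathbb E(Z_t\mid\mathcal H_t)\le1+4K\sum_jj^{-2}\le8K$. By Markov's inequality and the strong law for bounded martingale differences, for each $M>0$,
$$\{t:Z_t>M\}\ \text{ has upper density at most }\ 8K/M. \tag{9}$$

*Step 3: from estimates to pay-offs.* Let $g\in\mathcal G$ have memory $L$, and let $\ell$ be its Lipschitz constant for the sum of the $L$ distances. Put $g_t:=g(\theta_{t-L},\dots,\theta_{t-1})$ and $V(g):=\mathbb E\langle\theta_0,g_0\rangle$. Then
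$$\|\widehat g_t-g_t\|\le\min\Big\{2,\ \ell\sum_{i=1}^L\Delta_{t-i}\Big\},\qquad\frac1n\sum_{t\le n}\langle\theta_t,g_t\rangle\to V(g). \tag{10}$$
The members of $\mathcal G$ with memory $L$ are dense in $L^1$ among measurable maps $B^L\to B$. So the supremum of $V(g)$ over them is $V_L$. Also, (5) and the martingale strong law give
$$\liminf_n\frac1n\sum_{t\le n}\big(Y_t-\langle\theta_t,a_t\rangle+\varepsilon_t^2\big)\ge0. \tag{11}$$

*Proof of (i).* Let $m_t':=\mathbb E(\theta_t\mid\theta_i,\,i<t)$. Under any policy, $Y_t-\langle m_t',X_t\rangle$ is a bounded martingale difference. The averages of $\|m_t'\|$ tend to $V_\infty$, which proves the first claim.

For the second, take $j_t=t$, play $a_t=\widehat g_t$ with a constant perturbation $\varepsilon$, and compute $\widehat\theta_t$ as in Algorithm 1. By (7)–(9) with $M=\sqrt j$, we have $\Delta_t\le1/(\varepsilon\sqrt j)$ outside a set of upper density at most $\gamma_j+8K/\sqrt j$. By (10), (11) and Fatou's lemma,
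$$\liminf_n\frac{\nu_n}n\ge V(g)-\varepsilon^2-\frac{\ell L}{\varepsilon\sqrt j}-2L\Big(\gamma_j+\frac{8K}{\sqrt j}\Big).$$
Let $j\to\infty$ along a sequence with $\gamma_j\to\mathfrak d$. Then let $\varepsilon\to0$ and take the supremum over $g$.

*Proof of (ii).* Suppose that $j_t\ge j\ge10$ eventually. Put $\gamma:=1/j+\gamma_j$ and $C_n:=\sum_{t\le n}c_t$. By (7), $\limsup C_n/n\le\gamma$, and so $\limsup\varepsilon_t^2\le\gamma$. For $t\le n$ we have $\varepsilon_t\ge\frac12\sqrt{C_t/n}$, whence
$$\sum_{t\le n}\frac{c_t}{\varepsilon_t}\le2\sqrt n\sum_{t\le n}\frac{c_t}{\sqrt{C_t}}\le4\sqrt{nC_n}.$$
By (8), $\Delta_t\le Mc_t/\varepsilon_t+2\,\mathbb I\{Z_t>M\}$. Taking $M=2\sqrt K\gamma^{-1/4}$ in (9), we obtain
$$\limsup_n\frac1n\sum_{t\le n}\Delta_t\le4M\sqrt\gamma+\frac{16K}M=16\sqrt K\gamma^{1/4}.$$
Summing (3) over the restarts gives $\sum_{t\le n}\langle\widehat\theta_t,\widehat g_t-a_t\rangle\le\mathcal O(\sqrt n)$ for each fixed $g$. Replacing $\widehat\theta_t$ by $\theta_t$ changes each term by at most $2\Delta_t$. With (10) and (11), this yields
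$$\liminf_n\frac1n\sum_{t\le n}Y_t\ge V(g)-\gamma-16(2+\ell L)\sqrt K\gamma^{1/4}.$$
First choose $g$ with $V(g)\ge V_\infty-\eta/2$. Since $\mathfrak d=0$, we can then choose $j$ so that the other terms total at most $\eta/2$. This proves the last claim of (ii). If $j_t\to\infty$, it applies to every $\eta$, and the remaining claims follow from (i), (1) and bounded convergence. ∎

The condition $\mathfrak d=0$ cannot be replaced by any positive bound on $\mathfrak d$, even under the mixing assumption of [K24].

**Proposition 2.** *For every $L\ge2$ there is a stationary process with an exponential $\varphi$-mixing rate such that $\mathfrak d\le d/L$, $V_L\ge(L-1)/(L+1)$ and $\limsup_n\nu_n/n\le2/L$.*

*Proof.* Concatenate independent blocks whose length is $L$ or $L+1$ with equal probability, and take the stationary version. A block starts with a *key* $W$, which is independent of the length and uniform on the disc of radius $1/2$ in $\mathrm{span}(e_1,e_2)$. It continues with $\sigma_1e_1,\sigma_2e_1,\dots$, where $\sigma\in\{\pm1\}^L$ is the binary encoding of $\lfloor M\|W\|^2\rfloor\bmod2^L$ and $M$ is large.

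The process is a function of the Markov chain formed by the block length, the position in the block and the key. The first two components form a finite irreducible aperiodic chain, and the key is refreshed within $L+1$ steps. The chain is therefore uniformly ergodic, which gives exponential $\varphi$-mixing.

Keys are recognized by their norm and determine the next $L-1$ values. This gives the bound on $V_L$. Also $h_j\le H([\theta_0]_j)\le\log3+L^{-1}\log|G_j|$, so $\mathfrak d\le d/L$.

To bound $\nu_n$, tell the player all block lengths and all completed blocks. The round of a key earns zero in expectation and reveals at most one projection $\langle W,y\rangle$, where $y$ is a unit vector in the plane of the disc. By rotation invariance, the law of $(\langle W,y\rangle,\sigma)$ does not depend on $y$. Given the projection, $\|W\|^2$ has a density, so the conditional law of $\sigma$ tends to the uniform law as $M\to\infty$. Choose $M$ so that the joint law is within total variation $1/L$ of the law under which $\sigma$ is uniform and independent of the projection. Under the latter, the rest of the block earns zero in expectation. Under the true law it earns at most $2L\cdot L^{-1}=2$. ∎

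We now turn to finite horizons. Fix $C_0\ge16$. For $s>0$, let $\mathcal P(s)$ be the class of stationary processes with the following two properties.

- The parameters lie in a set $\Theta\subset B$ that can be covered by $C_02^{js}$ balls of radius $\delta_j$, for every $j\ge1$.
- For $t\ge2$ we have $m_t=f(\theta_{t-1})$, where $f:\Theta\to B$ is $1$-Lipschitz.

The player knows $s$ and $C_0$, but neither $\Theta$ nor $f$. No mixing is assumed.

For $s<1$ and $n\ge2$ put
$$N_j:=\lceil C_02^{js}\rceil,\quad J:=\Big\lceil\frac{\log n}s\Big\rceil,\quad r:=\Big\lceil\frac{\log n}{s+2}\Big\rceil,\quad\beta:=\max\Big\{0,2-\frac1s\Big\},\quad\varepsilon:=\frac{n^{(\beta-1)/3}}2 .$$
An expert $g$ is now a list of $N_r$ points of $G_r$, each carrying a label in $G_r$. It recommends the label of the listed point nearest to $\widehat\theta_{t-1}$. We take $j_t=J$, so only $\mathcal O(\log n)$ digits of each pay-off are used.

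> **Algorithm 2: LinDecode (finite horizon).** Set $w_j(u):=1/|G_j|$ for $u\in G_j$ and $j\le J$. For $t=1,\dots,n$:
>
> 1. Compute $a_t$ by exponential weights, with the uniform prior and the $\lambda$ that minimizes (3). Play $a_t$ with perturbation $\varepsilon$.
> 2. With $X$ distributed as in (4) for $x=x_t$, define
> $$\Gamma_t^j:=\Big\{v\in G_j:\sum_{u\in G_j}w_j(u)\,P(|\langle u-v,X\rangle|\le5\delta_j)>\tfrac12\Big\}.$$
> 3. Take the largest $j\le J$ with $\Gamma_t^j\cap S_t^j\neq\emptyset$, and let $\widehat\theta_t$ be a point of this intersection. If there is no such $j$, set $\widehat\theta_t:=0$.
> 4. For every $j\le J$ with $w_j(S_t^j)<1$, double $w_j$ on $S_t^j$.

The set $\Gamma_t^j$ serves as an estimate of $\Theta$ at scale $\delta_j$. It is $\mathcal H_t$-measurable.

**Theorem 2.** *Let $s_*:=(\sqrt{57}-5)/4\approx0.637$ and*
$$\kappa(s):=\begin{cases}(s+1)/(s+2),&0<s\le s_*,\\ (5s-2)/(3s),&s_*\le s<1,\\ 1,&s\ge1.\end{cases}$$
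*There are $c,C>0$, depending only on $s$, $d$ and $C_0$, such that for all large $n$,*
$$c\,n^{\kappa(s)}\le\inf_{\boldsymbol\pi}\ \sup_{\boldsymbol\theta\in\mathcal P(s)}\mathcal R_{\boldsymbol\pi}(n)\le C\,n^{\kappa(s)}\log^4n .$$
*For $s<1$ the upper bound is attained by Algorithm 2. The lower bound holds with exact observations, and with the supremum restricted to finite-state Markov chains with $\varphi_2=0$.*

*Proof.* For $s<1$, the exponent $\kappa(s)$ is the larger of $(s+1)/(s+2)$ and $(5s-2)/(3s)$. For $s\ge1$ the upper bound is trivial, since $\mathcal R_{\boldsymbol\pi}(n)\le2n$. Steps 1–3 prove the upper bound for $s<1$, and Steps 4 and 5 prove the lower bounds. The constants $c$ and $C$ may change from line to line.

*Step 1: the parameter is usually near $\Gamma_t^j$.* Project the centres of a minimal cover of $\Theta$ onto $B$ and round them to $G_j$. This gives $D_j\subset G_j$ with $|D_j|\le N_j$, such that each of $D_j$ and $\Theta$ lies within distance $2\delta_j$ of the other.

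By (2), every slab $S_t^j$ meets $D_j$. So every doubling at scale $j$ doubles the weight of some point of $D_j$ whose weight was below one. It also adds less than one to the total weight. Hence both the number of doublings and the total weight are at most
$$M_j:=1+N_j(1+\log|G_j|)\le Cj2^{js}.$$
Let $I_t^j:=\mathbb I\{[\theta_t]_j\notin\Gamma_t^j\}$, which is $\mathcal H_t$-measurable. By (2), every $u\in S_t^j$ satisfies $|\langle u-[\theta_t]_j,X_t\rangle|\le5\delta_j$. If $I_t^j=1$, it follows that $\mathbb E(w_j(S_t^j)\mid\mathcal H_t)\le1/2$, and so a doubling occurs with conditional probability at least $1/2$. Therefore
$$\sum_{t\le n}\mathbb EI_t^j\le2M_j. \tag{12}$$

*Step 2: the slab rarely meets distant parts of $\Gamma_t^j$.* Let $\Delta_t^j$ be the largest distance from $\theta_t$ to a point of $\Gamma_t^j\cap S_t^j$, or zero if this set is empty. Condition on $\mathcal H_t$. Write $\|\cdot\|_*$ for $\|\cdot\|_{x_t,\varepsilon}$, and $B_*(v,\rho)$ for its closed balls. For $u,v\in B$ we have $\|u-v\|_*\le2$, so Lemma 1 gives
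$$P(|\langle u-v,X_t\rangle|\le5\delta_j)\le10K\sum_{l=0}^{j+1}2^{-l}\,\mathbb I\{\|u-v\|_*\le2^l\delta_j\}.$$
Consequently each $v\in\Gamma_t^j$ has a radius $\rho=2^l\delta_j\ge\delta_j$ with
$$\rho\le20K(j+2)\,\delta_j\,w_j(B_*(v,\rho)).$$
By Vitali's covering lemma, there are disjoint balls $B_*(v_k,\rho_k)$ among these such that the balls $B_*(v_k,3\rho_k)$ cover $\Gamma_t^j$. By disjointness,
$$\sum_k\rho_k\le20K(j+2)\delta_jM_j.$$
If $v\in S_t^j\cap B_*(v_k,3\rho_k)$, then $|\langle v_k-\theta_t,X_t\rangle|\le4\delta_j+3\rho_k\le7\rho_k$ and $\varepsilon\|v-\theta_t\|\le\|v_k-\theta_t\|_*+3\rho_k$. Thus
$$\varepsilon\Delta_t^j\le\sum_k\Big(\|v_k-\theta_t\|_*\,\mathbb I\{|\langle v_k-\theta_t,X_t\rangle|\le7\rho_k\}+3\rho_k\Big).$$
A second application of Lemma 1 gives
$$\mathbb E(\Delta_t^j\mid\mathcal H_t)\le\frac{7K+3}\varepsilon\sum_k\rho_k\le\frac{Cj^22^{-j(1-s)}}\varepsilon. \tag{13}$$

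*Step 3: the regret of Algorithm 2.* Recall that $[\theta_t]_j\in S_t^j$ for every $j$. If the algorithm selects a scale $j<J$, then $I_t^{j+1}=1$. If it selects none, then $I_t^1=1$. Setting $I_t^{J+1}:=1$, we get
$$\Delta_t\le I_t^1+\sum_{j=1}^JI_t^{j+1}\Delta_t^j .$$
The indicators are $\mathcal H_t$-measurable, so (12) and (13) yield
$$\mathcal E:=\sum_{t\le n}\mathbb E\Delta_t\le C+\frac C\varepsilon\Big(\sum_{j<J}j^32^{j(2s-1)}+nJ^22^{-J(1-s)}\Big)\le\frac{Cn^\beta\log^4n}\varepsilon. \tag{14}$$

Consider the expert $g$ that lists $D_r$, with repetitions if necessary, and labels it as follows. For $u\in D_r$ choose $u'\in\Theta$ within distance $2\delta_r$. Label $u$ by a point of $G_r$ within $\delta_r$ of a unit vector that maximizes $\langle f(u'),\cdot\rangle$. If $u$ is the listed point nearest to $\widehat\theta_{t-1}$, then $\|u'-\theta_{t-1}\|\le4\delta_r+2\Delta_{t-1}$. Since $f$ is $1$-Lipschitz, for $t\ge2$,
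$$\langle f(\theta_{t-1}),\widehat g_t\rangle\ge\|f(\theta_{t-1})\|-9\delta_r-4\Delta_{t-1}.$$
The recommendation $\widehat g_t$ depends only on $\theta_1,\dots,\theta_{t-1}$ and on independent randomness. Hence $\mathbb E\langle\theta_t,\widehat g_t\rangle=\mathbb E\langle f(\theta_{t-1}),\widehat g_t\rangle$. There are $|G_r|^{2N_r}$ experts. Combining (1), (3) and (5), and paying $2\mathcal E$ to replace $\widehat\theta_t$ by $\theta_t$ in (3), we obtain
$$\mathcal R_{\boldsymbol\pi}(n)\le2+\Big(9n\delta_r+C\sqrt{nN_r\log|G_r|}\Big)+\big(n\varepsilon^2+6\mathcal E\big).$$
The first bracket is at most $Cn^{(s+1)/(s+2)}\sqrt{\log n}$. By (14), the second is at most $Cn^{(1+2\beta)/3}\log^4n$. Since $(1+2\beta)/3=\max\{1/3,(5s-2)/(3s)\}\le\kappa(s)$, the upper bound follows.

The lower bounds use finite-state processes in the first two coordinates. By Proposition 1, their regret is a sum of non-negative terms,
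$$\mathcal R_{\boldsymbol\pi}(n)=\sum_{t\le n}\mathbb E\big(\|m_t\|-\langle m_t,X_t\rangle\big). \tag{15}$$
In each case we draw the process at random and bound the average of (15). Superscripts in parentheses denote coordinates.

*Step 4: the cost of learning $f$.* This is the usual hypercube argument for problems with covariates; compare [RZ10]. Let $s<1$, $k\ge1$ and $h:=2^{-k-2}$. Let $T\subset[0,1/2)$ consist of all subset sums of the numbers $2^{-l-1}$ with $1\le l\le k$ and $\lfloor sl\rfloor>\lfloor s(l-1)\rfloor$. The set $T$ has $2^{\lfloor sk\rfloor}$ points and is $2h$-separated. It meets at most $2^{js}$ dyadic intervals of length $\delta_j$.

Draw independent uniform signs $\omega(z)$, $z\in T$. Let the $z_t$ be iid uniform on $T$. Given these, let the $\sigma_t$ be independent signs with $P(\sigma_t=1)=\frac12+h\omega(z_{t-1})$. Put $\theta_t:=(\sigma_t/2,\ z_t-\mathbb Ez_t)$. For each $\omega$ this is a Markov chain with $\varphi_2=0$ and $m_t=h\omega(z_{t-1})e_1$. It belongs to $\mathcal P(s)$.

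For $t\ge2$, the $t$-th term of (15) is $h\,\mathbb E(1-\omega(z_{t-1})X_t^{(1)})$. Condition on all the $z_i$ and on all values of $\omega$ other than $\omega(z_{t-1})$. Let $N$ be the number of rounds $i<t$ with $z_{i-1}=z_{t-1}$, so that $\mathbb EN\le n/|T|$. The two possible laws of $(\theta_i)_{1\le i<t}$ have Kullback–Leibler divergence at most $16h^2N$ nats. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\omega(z_{t-1})X_t^{(1)}\le\sqrt{8h^2n/|T|}.$$
Take the least $k$ for which the right side is at most $1/2$. Then $h\ge cn^{-1/(s+2)}$, and the average regret is at least $(n-1)h/2\ge cn^{(s+1)/(s+2)}$.

*Step 5: the cost of locating $\theta_t$.* We construct two thin sets that overlap under every small shift. Write $\mathrm{Leb}$ for Lebesgue measure. Let $1/2\le s<1$ and $k\ge3$. In this step put $\varepsilon:=2^{-k}$, $q:=\varepsilon^2$ and $l_i:=\lceil i/(1-s)\rceil$. Define
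$$\Lambda_+:=\{l_i:k<i\le3k\},\qquad\Lambda_-:=\Lambda_+-1 .$$
These sets are disjoint because $l_{i+1}-l_i\ge2$, and their elements exceed $k$. Let $\widetilde A_\pm$ be the set of reals whose fractional parts have zero binary digits at the positions in $\Lambda_\pm$. Each is $\varepsilon$-periodic and has density $q$. Put $A_\pm:=\widetilde A_\pm\cap[0,2\varepsilon)$. We claim that
$$\mathrm{Leb}(A_\pm)=2\varepsilon q,\qquad\mathrm{Leb}\big((A_++\alpha)\cap A_-\big)\ge\varepsilon q^2\quad\text{for all }|\alpha|\le\varepsilon. \tag{16}$$

To see this, let $U_\pm$ be independent and uniform on $\widetilde A_\pm\cap[0,\varepsilon)$. Their unconstrained digits are independent fair bits. Let $U'$ be the part of $U_+$ carried by the positions in $\Lambda_-$. Then $U_-+U'$ is uniform on $[0,\varepsilon)$, and $-U'$ is distributed as $U'$ minus a constant. Hence $U_--U_+$ is uniform modulo $\varepsilon$. Its density at $\alpha$ is
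$$(\varepsilon q)^{-2}\,\mathrm{Leb}\big((\widetilde A_++\alpha)\cap\widetilde A_-\cap[0,\varepsilon)\big).$$
This is continuous in $\alpha$, so it equals $1/\varepsilon$ everywhere. Since $[0,2\varepsilon)\cap[\alpha,\alpha+2\varepsilon)$ contains a full period, (16) follows.

Each of $A_\pm$ is a union of $N:=2\varepsilon q/\delta$ dyadic *cells* of length $\delta:=2^{-l_{3k}}$, and $N$ is of order $\varepsilon^{-3s/(1-s)}$. Take the least $k\ge3$ with $N\ge8n$. Then $N\le Cn$ and $\varepsilon\ge cn^{-(1-s)/(3s)}$.

For $s\ge1$, take instead $\varepsilon=1/8$, $q=1$ and $A_\pm=[0,2\varepsilon)$. Divide each set into $N$ cells of length $\delta=2\varepsilon/N$, where $N$ is the least power of two with $N\ge8n$. Then (16) still holds.

Now place an independent uniform point in each cell of $A_+$ and in each cell of $A_-$. These points specify the process. At each time $t$, draw a uniform sign $b_t$ and a uniform cell of $A_{b_t}$, and let $u_t$ be the point of that cell. Set
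$$\theta_t:=(b_{t-1}/2+u_t,\ b_t/2)\in B.$$
For fixed points this is a finite-state Markov chain with $\varphi_2=0$. It has $m_t=(\theta_{t-1}^{(2)}+\bar u)e_1$, where $\bar u\in[0,1/4]$ is the average of the points.

We check the covering condition. The state space consists of two translates of each of the two point sets, so the condition is clear for $s\ge1$. For $s<1$ and $k\le j\le l_{3k}$, we have $|\Lambda_\pm\cap[1,j]|\ge\lfloor(1-s)j\rfloor-k$. The number of dyadic intervals of length $\delta_j$ that meet $A_\pm$ is therefore
$$2^{\,j-k+1-|\Lambda_\pm\cap[1,j]|}\le4\cdot2^{js}.$$
For $j<k$ one interval suffices. For $j>l_{3k}$ each set has only $N\le4\cdot2^{js}$ points. So the process belongs to $\mathcal P(s)$.

Let $A_{\pm,t}$ be the union of the cells of $A_\pm$ not drawn in rounds $1,\dots,t-1$. Let $E_t$ be the event that
$$\mathrm{Leb}\big((A_{+,t}+\alpha)\cap A_{-,t}\big)\ge\varepsilon q^2/2\quad\text{for all }|\alpha|\le\varepsilon .$$
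The left side is linear between consecutive multiples of $\delta$, so it suffices to check those $N/q+1$ values of $\alpha$. By (16), each of them matches $m\ge Nq/2$ cells of $A_+$ with cells of $A_-$. One draw hits a matched cell with probability $m/N$. The number of hits in $n$ draws is thus binomial with mean at most $m/8$, and it reaches $m/2$ with probability at most $e^{(e-1)m/8-m/2}\le e^{-m/4}$. Since $N\le Cn$ and $Nq\ge cn^{1/3}$, for large $n$ and all $t\le n$,
$$P(E_t)\ge1-(N/q+1)e^{-Nq/8}\ge1/2 .$$

For $t\ge2$, the $t$-th term of (15) is at least $\mathbb E\,\ell_t$, where $\ell_t:=(1-b_{t-1}X_t^{(1)})/4\ge0$. Condition on the seed, on $b_0$, and on the signs, cells and points drawn in rounds $1,\dots,t-1$. This fixes $X_t$ and determines whether $E_t$ holds. Suppose that it holds. There are two cases.

If $X_t^{(1)}=0$ or $|X_t^{(2)}|>\varepsilon|X_t^{(1)}|$, then $|X_t^{(1)}|\le(1+\varepsilon^2)^{-1/2}\le1-\varepsilon^2/4$. So $\ell_t\ge\varepsilon^2/16$.

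Otherwise let $\alpha:=X_t^{(2)}/X_t^{(1)}\in[-\varepsilon,\varepsilon]$. The pay-off $Y_t$, and hence $X_{t+1}$, is a function of $z:=u_t+\alpha b_t/2$. The points in the undrawn cells are still uniform. So, for each sign $b$, the measure $P(b_t=b,\ z\in\cdot\,)$ dominates the density $1/(4\varepsilon q)$ on $A_{b,t}+\alpha b/2$. These two sets intersect in measure at least $\varepsilon q^2/2$. At each $z$ in the intersection, one of the two signs satisfies $bX_{t+1}^{(1)}\le0$. Thus $b_tX_{t+1}^{(1)}\le0$ with conditional probability at least $q/8$, and the conditional mean of $\ell_{t+1}$ is at least $q/32$.

It follows that $\mathbb E(\ell_t+\ell_{t+1})\ge\frac12\min\{\varepsilon^2/16,q/32\}$ for $2\le t<n$. Summing over $t$ gives an average regret of at least $cn\varepsilon^2$. This is at least $cn^{(5s-2)/(3s)}$ for $1/2\le s<1$, and at least $cn$ for $s\ge1$. ∎

If $\theta_t$ were revealed after each round, Step 3 with $\widehat\theta_t=\theta_t$ and Step 4 would give the exponent $(s+1)/(s+2)$ for all $s<1$. So $s_*$ is exactly the dimension at which bandit feedback begins to change the exponent.

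It remains to identify the property of the ball behind Theorem 1. Let $\mathcal A\subset B$ be any compact set with at least two points, and let $\psi(m):=\max_{x\in\mathcal A}\langle m,x\rangle$. The full-information value per round is
$$V_\infty(\mathcal A):=\mathbb E\,\psi\big(\mathbb E(\theta_0\mid\theta_i,\,i<0)\big).$$
As in (1), $\nu_n\le nV_\infty(\mathcal A)$. A point of $\mathcal A$ is *exposed* if it is the unique maximizer over $\mathcal A$ of some linear functional.

**Theorem 3.** *The following are equivalent.*

*(a) $\nu_n/n\to V_\infty(\mathcal A)$ for every stationary ergodic process of finite Kolmogorov–Sinai entropy.*

*(b) The same holds for every stationary ergodic process with finitely many values.*

*(c) No exposed point has a neighbourhood in $\mathcal A$ that lies in a finite union of hyperplanes through the origin.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Suppose that (c) fails at a point $x$ exposed by $u$, where $\|u\|=1/2$. Let $O\ni x$ be open, with $\mathcal A\cap O$ covered by distinct hyperplanes that have unit normals $v_1,\dots,v_k$. By compactness, there is $\eta>0$ such that $\langle u,\cdot\rangle\le\psi(u)-\eta$ on $\mathcal A\setminus O$. Choose a unit vector $y$ with $w:=(\psi(y)+\psi(-y))/2>0$.

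Concatenate independent pairs $(u+bv_I/4,\ by)$, where $b$ is a uniform sign and $I$ is an independent uniform index in $\{1,\dots,k\}$. With a uniformly random phase, this process is stationary and ergodic. A full-information player reads the phase from the norm and reads $b$ from the first member of the pair. Thus $2V_\infty(\mathcal A)=\psi(u)+w$.

Now tell a bandit player the phase and all completed pairs. A first action outside $O$ loses at least $\eta$. A first action in $O$ is orthogonal to $v_I$ with probability at least $1/k$. In that event the second action is independent of $b$, and earns $0$ in expectation instead of $w$. Every pair therefore loses at least $\min\{\eta,w/k\}$, and (b) fails.

*(c) implies (a).* Let $h<\infty$ be the entropy, and fix $\eta>0$. The convex function $\psi$ is differentiable almost everywhere, so the functionals with a unique maximizer are dense. Hence there is a finite set $F$ of exposed points with $\max_{x\in F}\langle m,x\rangle\ge\psi(m)-\eta$ for all $m\in B$. By martingale convergence and density in $L^1$, there are an $L$ and a Lipschitz map $g$ from $B^L$ to the probability vectors on $F$ such that
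$$\mathbb E\sum_{x\in F}g_x(\theta_{-L},\dots,\theta_{-1})\langle\theta_0,x\rangle\ge V_\infty(\mathcal A)-2\eta .$$

Fix $N\ge d$. By (c), for each $x\in F$ we can successively choose $N$ actions within distance $\eta$ of $x$, any $d$ of which are linearly independent. There is then a $c>0$ such that, for every $v$ and every $x\in F$, at most $d-1$ of these $N$ actions satisfy $|\langle v,\cdot\rangle|<c\|v\|$. Fix $j$ with $4\delta_j/c\le1/N$, and take $j_t=j$.

At time $t$, draw $x_t\in F$ from $g(\widehat\theta_{t-L},\dots,\widehat\theta_{t-1})$ and play one of its $N$ actions uniformly at random. Let $\widehat\theta_t$ be the mean of $p_t^j(\,\cdot\mid S_t^j)$. For $\|v\|\le2$,
$$\|v\|\,P(|\langle v,X_t\rangle|\le4\delta_j\mid\mathcal H_t)\le\max\{4\delta_j/c,\ 2(d-1)/N\}\le2d/N .$$
By (2), it follows that $\mathbb E(p_t^j(S_t^j)\Delta_t\mid\mathcal H_t)\le2d/N$. Apply (6) with $\tau=N^{-1/2}$, together with the martingale strong law. This gives
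$$\limsup_n\frac1n\sum_{t\le n}\Delta_t\le\frac{4h}{\log N}+\frac{2d}{\sqrt N}\quad\text{almost surely}.$$
The right side tends to zero as $N\to\infty$, while $g$ stays fixed. Since $g$ is Lipschitz, the ergodic theorem and Fatou's lemma give $\liminf_n\nu_n/n\ge V_\infty(\mathcal A)-3\eta$, as in the proof of Theorem 1(i). ∎

## 4. Outlook

We have shown that, on the ball, the optimal restless value of every finite-entropy ergodic process equals its full-information value in the limit, and that it can be attained with no knowledge of the process. We have also determined the minimax regret with respect to $\nu_n$ for Lipschitz autoregressions. In particular, no policy has uniformly sublinear regret with respect to $\nu_n$ over processes with $\varphi_2=0$. Uniform learning in this model is governed by dimension, and fast mixing does not replace it.

Both algorithms are information-theoretic, and we make no claim of computational efficiency. Algorithm 2 also requires $s$ and $C_0$, and it would be useful to have an efficient version that adapts to them. Our results tolerate small observation errors, but they do not give the exact value under additive noise of a fixed size. For processes with $\mathfrak d>0$, such as autoregressions with continuous innovations, Theorem 1(i) gives only a bound. Identifying the optimal value for those processes remains open.
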